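\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\calK}{\mathcal K}
\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\re}{Re}

\title[Optimal feedback preconditioners]{Optimal feedback preconditioners: Exact condition numbers in time-invariant linear-quadratic control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A feedback transformation can make an optimal control problem much easier for conjugate gradient methods. Preuster, Schiela, Schaller and Stoll bounded the resulting condition number from above for feedbacks that are dominated by the observation. We determine the best achievable condition number for time-invariant evolution equations with bounded input and output operators and no terminal cost. For exponentially stabilizable and detectable systems, the smallest horizon-uniform condition number over all causal, horizon-independent linear transformations is one plus the spectral radius of the product of the two algebraic Riccati solutions. The Riccati feedback attains it. We also find the exact optimum when the feedback may depend on the horizon during a final time window. For ordinary differential equations, we determine its order jointly in the regularization parameter and the length of the window. For the wave equation with distributed control and energy observation the optimum is at most $3$, whereas the earlier estimate is at least $9$ in the limit of long horizons.
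\end{abstract}

\maketitle

\section{Introduction}
Condensed and constraint-preconditioned conjugate gradient methods solve an optimal control problem by a sequence of state and adjoint solves. Their convergence is governed by the spectrum of the reduced Hessian, which depends on the variable used to parametrize the feasible trajectories. In this work we ask which choice of that variable is best.

We consider the problem
\begin{equation}\label{eq:ocp}
\min_{x,u}\ \frac12\int_0^T \|Cx-y_{\rm ref}\|^2+\alpha\|u\|^2\,\mathrm dt
\quad\text{s.t.}\quad \dot x=Ax+Bu+f,\quad x(0)=x_0,
\end{equation}
where
\begin{enumerate}[label=(\roman*)]
\item $H$, $U\neq\{0\}$ and $Y$ are separable complex Hilbert spaces (real problems are complexified),
\item $A$ generates a strongly continuous semigroup on $H$, $B\in L(U,H)$ and $C\in L(H,Y)$,
\item $\alpha>0$, $x_0\in H$, and $y_{\rm ref}$ and $f$ are square integrable.
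\end{enumerate}
Preuster, Schiela, Schaller and Stoll \cite{PSSS} proposed to substitute $u=\calK x+v$ and to iterate in $v$. Their main result, \cite[Propositions 3.3 and 3.5]{PSSS}, holds in an abstract setting that also includes elliptic equations. It assumes that the closed loop is well posed and that
\begin{equation}\label{eq:dom}
\|\calK x\|\le\delta_\calK\|Cx\|\quad\text{for all }x.
\end{equation}
With $\sigma_\calK$ the norm of the closed-loop map $v\mapsto Cx$, it bounds the condition number by
\begin{equation}\label{eq:old}
\kappa\le(1+\alpha\delta_\calK^2)\Big(\frac{\sigma_\calK^2}{\alpha}+(1+\delta_\calK\sigma_\calK)^2\Big).
\end{equation}
In examples, they select a gain by minimizing the right-hand side.

We drop \eqref{eq:dom} and minimize the condition number itself. Suppose that the system is exponentially stabilizable and detectable, and let $X,Z\ge0$ solve
\begin{equation}\label{eq:are}
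A^*X+XA-\alpha^{-1}XBB^*X+C^*C=0,\qquad AZ+ZA^*-ZC^*CZ+\alpha^{-1}BB^*=0.
\end{equation}
Write $\kappa_T$ for the condition number on the horizon $T$ and $r$ for the spectral radius. Our main result, Theorem~\ref{thm:main}, contains the identity
\begin{equation}\label{eq:headline}
\min\ \sup_{T>0}\kappa_T=1+r(XZ).
\end{equation}
The minimum runs over all causal linear transformations with causal inverse that do not depend on $T$, whether static, dynamic or time-varying. It is attained by $u=-\alpha^{-1}B^*Xx+v$. The theorem also gives the exact optimum $\kappa^*(\alpha,\tau)$ when the feedback may depend on $T$ during the last $\tau$ time units, and the optimum when finitely many small eigenvalues are disregarded. It has the following consequences.
\begin{itemize}
\item For stabilizable and detectable ordinary differential equations and $\alpha\le1$, the optimum is bounded if the system has no zero in the open right half-plane. Otherwise it has the exact order $1+\alpha^{-1}(1+\tau)^{2k-2}e^{-2\mu\tau}$, where $\mu$ and $k$ describe the leftmost of these zeros (Theorem~\ref{thm:ode}).
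\item For the Neumann heat equation with distributed control and observation, \eqref{eq:headline} equals $2$. For the wave equation with distributed control and energy observation it lies in $(2,3]$ for every $\alpha$. In both cases the bound \eqref{eq:old} is at least $9$ as $T\to\infty$, whatever the feedback (Remark~\ref{rem:nine}).
\item For a string with energy observation that is controlled on a proper subinterval, the optimum has the exact order $1+(\tau+\sqrt\alpha)^{-1}$ for $\alpha\le1$ (Proposition~\ref{prop:string}).
\end{itemize}

Prestabilization has a longer history in predictive control \cite{RKR}. McInerney, Kerrigan and Constantinides \cite{MKC} use the Riccati feedback in discrete time and bound the spectrum of the Hessian by its Toeplitz symbol when the terminal weight is the Riccati solution. Problem \eqref{eq:ocp} has no terminal weight, and \eqref{eq:headline} measures the unavoidable effect of this difference. Horizon-uniform conditioning of the state-costate system is studied in \cite{HAGLG}. For fully distributed problems, the upper bound $2$ is known from the matching strategy \cite{PW,PSW}. Preconditioners that are robust in $\alpha$ under limited observation are given in \cite{BSZ}; they are not feedback transformations, so our lower bounds do not apply to them. These works analyze particular constructions, and we are not aware of an earlier lower bound over all feedbacks.

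The number $1+r(XZ)$ is classical in another role. The eigenvalues of $XZ$ are the invariants of Jonckheere and Silverman \cite{JS}, which compare future with past cost \cite{SvdS}. Glover and McFarlane \cite{GM} showed that $(1+r(XZ))^{-1/2}$ is the optimal normalized coprime factor stability margin. A related optimality property of the Riccati feedback is proved in \cite{KS}, and the role of right half-plane zeros for small $\alpha$ is familiar from cheap control \cite{KwS}. We borrow the comparison of past and future, and show that it determines the limits of feedback preconditioning.

All results concern the continuous-time problem. We do not treat unbounded input or output operators, and we do not count the cost of computing a feedback.

\section{Iterative methods and feedback laws}
In this section we define the spectral quantities to be minimized and the class of admissible transformations.

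\subsection{Condition numbers}
The Hessian of \eqref{eq:ocp} does not depend on the data, so we set $x_0=0$, $f=0$ and $y_{\rm ref}=0$. Let $\|\cdot\|_T$ be the norm of $L^2(0,T)$, let $x$ be the mild solution for the control $u$, and put
\[
G_Tu=Cx,\qquad J_T(u)=\|Cx\|_T^2+\alpha\|u\|_T^2 .
\]
A feedback with a well-posed closed loop defines an isomorphism $\Phi_T:u\mapsto v=u-\calK x$ of $L^2(0,T;U)$. The transformed Hessian has the quadratic form $v\mapsto J_T(\Phi_T^{-1}v)$. For $j\ge1$ we set
\[
\Lambda_T=\sup_{u\ne0}\frac{J_T(u)}{\|\Phi_Tu\|_T^2},\qquad
\lambda_{T,j}=\inf_{\dim V=j}\ \max_{u\in V\setminus\{0\}}\frac{J_T(u)}{\|\Phi_Tu\|_T^2},\qquad
\kappa_{T,j}=\frac{\Lambda_T}{\lambda_{T,j}} .
\]
Then $\kappa_T:=\kappa_{T,1}$ is the condition number in \eqref{eq:old}, and $\kappa_{T,j}$ disregards the $j-1$ lowest min-max values. The same numbers govern the projected method of \cite[Subsection 3.2]{PSSS}: on the kernel of the constraint, its system operator and its preconditioner have the forms $J_T(u)$ and $\alpha\|v\|_T^2$.

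\subsection{Admissible transformations}
Without a restriction the minimization is trivial, because $\Phi_T=(I+\alpha^{-1}G_T^*G_T)^{1/2}$ gives $\kappa_T=1$. Applying the inverse of this map is no easier than solving the problem. The feedbacks used for evolution equations in \cite{PSSS} are causal, so the closed loop can be solved forward in time, and one gain can be used on all horizons. We formalize these two properties and relax the second.

\begin{definition}\label{def:law}
A \emph{feedback law with preview} $\tau\in[0,\infty)$ is a family $(\Phi_T)_{T>0}$ of linear isomorphisms of $L^2(0,T;U)$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item For $t\le T$, we have $u=0$ on $(0,t)$ if and only if $\Phi_Tu=0$ on $(0,t)$.
\item If $t+\tau\le T\le T'$ and $u\in L^2(0,T';U)$, then $\Phi_{T'}u=\Phi_T(u|_{(0,T)})$ on $(0,t)$.
\end{enumerate}
\end{definition}

Thus the law learns the horizon $\tau$ time units before its end. The case $\tau=0$ covers all well-posed causal linear feedbacks that do not depend on $T$, also when combined with a causal rescaling of $v$. Static gains tuned to $T$ are treated in Corollary~\ref{cor:fixed}.

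\subsection{Illustrative scalar example}
Let $\dot x=u$, $C=1$ and $\alpha=1$. The trajectory $x=\sinh t/\sinh T$ reaches $1$ at the cost $\coth T\approx1$. Since $\big|\frac{\mathrm d}{\mathrm dt}|x|^2\big|\le|x|^2+|u|^2$, continuing it to infinite time costs at least another $1$. Now take any static feedback, compute the corresponding $v$ on $(0,T)$, and extend it by zero. The same signal $v$ costs about $1$ at the end of a very long horizon, and about $2$ or more at its beginning. Hence we cannot expect a condition number below $2$. The choice $v=u+x$ attains this value, because
\[
J_T(u)\le\|v\|_T^2=J_T(u)+|x(T)|^2\le2J_T(u).
\]
The next section turns this observation into a proof for general systems and laws.

\section{Optimal conditioning of the feedback-transformed problem}
The main theorem needs only the following hypothesis.

\begin{assumption}\label{ass}
For each initial state in $H$ there is $u\in L^2(0,\infty;U)$ with $Cx\in L^2(0,\infty;Y)$.
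\end{assumption}

It holds if the system is \emph{stabilizable}, meaning that $A+BK$ is exponentially stable for some bounded $K$. We call the system \emph{detectable} if $A+LC$ is exponentially stable for some bounded $L$. In that case, writing $\dot x=(A+LC)x+Bu-LCx$ gives
\begin{equation}\label{eq:detect}
\|x\|_T\le c\,(\|u\|_T+\|Cx\|_T)\qquad\text{for $x(0)=0$, with $c$ independent of $T$}.
\end{equation}

We recall some standard facts from \cite[Chapter 9]{CZ}. The least cost over $\ell$ time units from the state $\xi$ is $\langle X_\ell\xi,\xi\rangle$, where $X_\ell\ge0$ is bounded and $X_0=0$. The minimizing control is linear in $\xi$. Under Assumption~\ref{ass}, $X_\ell$ increases strongly to the infinite-horizon cost operator $X=X_\infty$, the minimal nonnegative weak solution of the first equation in \eqref{eq:are}. For detectable systems it is the only nonnegative solution. Every trajectory satisfies
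\begin{align}
\int_0^\ell\|Cx\|^2+\alpha\|u\|^2\,\mathrm dt&=\langle X_\ell x(0),x(0)\rangle+\alpha\int_0^\ell\|u+\alpha^{-1}B^*X_{\ell-t}x\|^2\,\mathrm dt\label{eq:sq1}\\
&=\langle Xx(0),x(0)\rangle-\langle Xx(\ell),x(\ell)\rangle+\alpha\|u+\alpha^{-1}B^*Xx\|_\ell^2.\label{eq:sq2}
\end{align}
We denote by $Z_t$ the cost operator on the horizon $t$ of the dual problem, which has the dynamics $\dot p=A^*p+C^*w$ and the running cost $\alpha^{-1}\|B^*p\|^2+\|w\|^2$. For detectable systems, $Z_t$ increases strongly to the minimal nonnegative solution $Z$ of the second equation in \eqref{eq:are}.

\subsection{The optimal feedback}
A \emph{continuation} of $u\in L^2(0,t;U)$ is a control on a longer interval that agrees with $u$ on $(0,t)$. For $0\le\ell\le\infty$, the least value of $J_{t+\ell}$ over all continuations is
\[
E_\ell(u)=J_t(u)+\langle X_\ell x(t),x(t)\rangle .
\]
It does not change if $u$ is delayed by prepending an interval of zero control. We define
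\begin{equation}\label{eq:kstar}
\kappa_j^*(\alpha,\tau)=\sup_{t>0}\ \sup_{\substack{V\subset L^2(0,t;U)\\ \dim V=j}}\ \min_{u\in V\setminus\{0\}}\frac{E_\infty(u)}{E_\tau(u)}\in[1,\infty],\qquad \kappa^*=\kappa_1^* .
\end{equation}
Let $s_j(F)$ denote the $j$-th singular value of a bounded operator $F$ in the max-min sense, with $s_j(F)=0$ if $j$ exceeds the rank.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\alpha>0$, $\tau\ge0$ and $j\ge1$.
\begin{enumerate}[label=(\roman*)]
\item Every feedback law with preview $\tau$ satisfies $\liminf_{T\to\infty}\kappa_{T,j}\ge\kappa_j^*(\alpha,\tau)$.
\item The feedback $u(t)=K(t)x(t)+v(t)$ with
\begin{equation}\label{eq:opt}
K(t)=\begin{cases}-\alpha^{-1}B^*X,&t\le T-\tau,\\ -\alpha^{-1}B^*X_{T-t},&t>T-\tau,\end{cases}
\end{equation}
is a law with preview $\tau$, and it satisfies $\kappa_{T,j}\le\kappa_j^*(\alpha,\tau)$ for all $T>0$.
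\item With $D=X-X_\tau$,
\[
\kappa_j^*(\alpha,\tau)=1+\sup_{t>0}s_j\big(D^{1/2}Z_t(I+X_\tau Z_t)^{-1}D^{1/2}\big).
\]
If the system is detectable, then $\kappa^*(\alpha,\tau)\le\kappa^*(\alpha,0)=1+r(XZ)<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Let $V\subset L^2(0,t_0;U)$ have dimension $j$, and suppose that $E_\infty\ge\theta E_\tau$ on $V$ for some $\theta\ge1$. We show that $\liminf\kappa_{T,j}\ge\theta$. Fix $T\ge t_0+\tau$, put $t=T-\tau$, and delay the elements of $V$ so that they end at time $t$.

Let $u\in V$. By Definition~\ref{def:law}, the restriction $v$ of $\Phi_{T'}u'$ to $(0,t)$ is the same for all $T'\ge T$ and all continuations $u'$ of $u$ to $(0,T')$. The map $u\mapsto v$ is linear and injective. The optimal continuations of the elements of $V$ form a space of dimension $j$, and $\|\Phi_{T'}u'\|_{T'}\ge\|v\|_t$. Hence
\begin{equation}\label{eq:low}
\lambda_{T',j}\le\max_{u\in V\setminus\{0\}}\frac{E_{T'-t}(u)}{\|v\|_t^2}.
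\end{equation}
Next, extend $v$ by zero and apply $\Phi_{T'}^{-1}$. By property (a) the result is a continuation of $u$, so
\begin{equation}\label{eq:up}
E_{T'-t}(u)\le\Lambda_{T'}\|v\|_t^2 .
\end{equation}
Put $\Lambda=\liminf_{T'\to\infty}\Lambda_{T'}$. Since $E_{T'-t}\le E_\infty<\infty$, the right-hand side of \eqref{eq:low} is bounded in $T'$. If $\Lambda=\infty$, then $\kappa_{T',j}\to\infty$ and we are done. Otherwise \eqref{eq:up} gives $E_\infty(u)\le\Lambda\|v\|_t^2$, and in particular $\Lambda>0$. Now \eqref{eq:low} with $T'=T$ yields $\lambda_{T,j}\le\Lambda/\theta$. This holds for all $T\ge t_0+\tau$, and therefore $\liminf\kappa_{T,j}\ge\liminf\theta\Lambda_T/\Lambda=\theta$.

(ii): The map $u\mapsto v$ is the identity minus a Volterra operator with bounded kernel, so it is causal with causal inverse. Property (b) is clear from \eqref{eq:opt}. If $T\le\tau$, then \eqref{eq:sq1} gives $J_T(u)=\alpha\|v\|_T^2$ and $\kappa_{T,j}=1$. Otherwise let $t=T-\tau$ and $u_0=u|_{(0,t)}$. Applying \eqref{eq:sq2} on $(0,t)$ and \eqref{eq:sq1} on $(t,T)$, we obtain
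\begin{equation}\label{eq:id}
\alpha\|v\|_T^2=J_T(u)+E_\infty(u_0)-E_\tau(u_0).
\end{equation}
Thus $\Lambda_T\le\alpha$. We may assume $\kappa_j^*<\infty$. Every $j$-dimensional subspace of $L^2(0,T;U)$ contains some $u\ne0$ with $E_\infty(u_0)\le\kappa_j^*E_\tau(u_0)$. This follows from \eqref{eq:kstar} if $u\mapsto u_0$ is injective on the subspace, and otherwise we take $u_0=0$. Since $E_\tau(u_0)\le J_T(u)$, identity \eqref{eq:id} gives $\alpha\|v\|_T^2\le\kappa_j^*J_T(u)$. Hence $\lambda_{T,j}\ge\alpha/\kappa_j^*$.

(iii): Let $R_tu=x(t)$ and $M_t=\alpha I+G_t^*G_t$. After reversing time, the dual problem with initial state $\eta$ is a least squares problem:
\[
\langle Z_t\eta,\eta\rangle=\min_w\big(\|w\|_t^2+\alpha^{-1}\|R_t^*\eta+G_t^*w\|_t^2\big)=\langle M_t^{-1}R_t^*\eta,R_t^*\eta\rangle .
\]
So $Z_t=WW^*$ with $W=R_tM_t^{-1/2}$. In the variable $z=(I+W^*X_\tau W)^{1/2}M_t^{1/2}u$ we have
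\[
E_\tau(u)=\|z\|_t^2,\qquad E_\infty(u)=\|z\|_t^2+\|Fz\|^2,\qquad F=D^{1/2}W(I+W^*X_\tau W)^{-1/2}.
\]
For fixed $t$, the max-min value in \eqref{eq:kstar} is therefore $1+s_j(FF^*)$. The formula follows from $W(I+W^*X_\tau W)^{-1}W^*=Z_t(I+X_\tau Z_t)^{-1}$. Finally, $E_\tau\ge E_0$, and for detectable systems $\|X^{1/2}Z_tX^{1/2}\|$ increases to $\|X^{1/2}ZX^{1/2}\|=r(XZ)$.
\end{proof}

The feedback \eqref{eq:opt} does not depend on $j$, so it minimizes all these ratios at once. It requires the differential Riccati equation only on a window of length $\tau$, however large $T$ is. We next show that tuning a static gain to the horizon brings no asymptotic advantage.

\begin{corollary}\label{cor:fixed}
Let Assumption~\ref{ass} hold. Every static feedback $K\in L(H,U)$ satisfies $\kappa_T\ge1+r(X_{T-t}Z_t)$ for $0<t\le T$. Consequently $\lim_{T\to\infty}\inf_K\kappa_T=\kappa^*(\alpha,0)$.
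\end{corollary}

\begin{proof}
Let $u\in L^2(0,t;U)$ and $v=u-Kx$. A static feedback commutes with delays, so delaying $u$ until it ends at $T$ gives $\lambda_{T,1}\|v\|_t^2\le J_t(u)$. Extending the undelayed $v$ by zero gives $E_{T-t}(u)\le\Lambda_T\|v\|_t^2$. As in the proof of (iii), the supremum of $E_{T-t}(u)/J_t(u)$ is $1+r(X_{T-t}Z_t)$. Let first $T\to\infty$, then take the supremum over $t$, and combine with (ii).
\end{proof}

The theorem also yields a two-sided replacement for \eqref{eq:old} that does not need \eqref{eq:dom}. If $A+BK$ is exponentially stable, put
\[
\Theta_K(s)=\begin{bmatrix}C(s-A-BK)^{-1}B\\ \sqrt\alpha\,\big(I+K(s-A-BK)^{-1}B\big)\end{bmatrix}.
\]
Let $m$ and $M$ be the best constants with $mI\le\Theta_K(i\omega)^*\Theta_K(i\omega)\le MI$ for all $\omega\in\R$. The ratio $\chi_K=M/m$ is the condition number of the symbol, as in \cite{MKC}.

\begin{corollary}\label{cor:any}
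If the system is detectable and $A+BK$ is exponentially stable, then $\chi_K<\infty$ and
\[
\max\{\chi_K,\,1+r(XZ)\}\le\sup_{T>0}\kappa_T\le\chi_K\,(1+r(XZ)).
\]
\end{corollary}

\begin{proof}
By Plancherel's theorem and shift invariance, $m$ and $M$ are the best constants in $m\|v\|^2\le J_\infty(u)\le M\|v\|^2$ for $v\in L^2(0,\infty;U)$. By \eqref{eq:detect}, every trajectory of finite cost has such a $v$, and $m>0$. Letting $T\to\infty$ for fixed $v$ gives $\liminf\kappa_T\ge\chi_K$. The other lower bound is Theorem~\ref{thm:main}. For $u\in L^2(0,T;U)$, extending $v$ by zero gives $J_T(u)\le M\|v\|_T^2$. The optimal continuation gives $m\|v\|_T^2\le E_\infty(u)\le\kappa^*(\alpha,0)J_T(u)$.
\end{proof}

\begin{remark}\label{rem:nine}
Suppose that $\sigma_0=\|G_T\|\to\infty$ as $T\to\infty$. Then the right-hand side of \eqref{eq:old} has lower limit at least $9$, even if $\calK$ depends on $T$. Indeed, it is at least $\sigma_\calK^2/\alpha$, so we may restrict to horizons along which $\sigma_\calK$ is bounded. From $\|Cx\|\le\sigma_\calK(\|u\|+\delta_\calK\|Cx\|)$ we get $\delta_\calK\sigma_\calK\ge1-\sigma_\calK/\sigma_0\to1$. By the Cauchy--Schwarz inequality, the right-hand side of \eqref{eq:old} is at least $(1+2\delta_\calK\sigma_\calK)^2$.
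\end{remark}

\subsection{Dependence on the regularization parameter}
In this subsection the system is stabilizable and detectable. We write $\lesssim$ and $\asymp$ for one-sided and two-sided bounds whose constants depend only on the system, uniformly in $0<\alpha\le1$, $\tau\ge0$ and the horizon.

Let $H^\infty$ denote the bounded analytic functions on $\re s>0$. We identify them with the causal, shift-invariant operators that they define. For $N\in H^\infty$, define $\kappa_N^*$ by \eqref{eq:kstar} with $j=1$, where $E_\ell$ is now the least value over continuations of the cost
\[
J_T^N(v)=\|Nv\|_T^2+\alpha\|v\|_T^2 .
\]
Fix a stabilizing gain $K_0$ and put
\begin{equation}\label{eq:N}
N(s)=C(s-A-BK_0)^{-1}B .
\end{equation}
For $v=u-K_0x$ we have $Cx=Nv$. Stability gives $\|u\|_T\lesssim\|v\|_T$, and \eqref{eq:detect} gives $\|v\|_T\lesssim\|u\|_T+\|Cx\|_T$. So $J_T(u)\asymp J_T^N(v)$. Since continuations of $u$ correspond bijectively to continuations of $v$,
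\begin{equation}\label{eq:reduce}
\kappa^*(\alpha,\tau)\asymp\kappa_N^*(\alpha,\tau).
\end{equation}

\begin{proposition}\label{prop:general}
Let the system be stabilizable and detectable, and let $0<\alpha\le1$ and $\tau\ge0$.
\begin{enumerate}[label=(\roman*)]
\item We have $\kappa^*(\alpha,\tau)\lesssim1+\alpha^{-1}(1+\tau)^{-2}$. There is a system for which this is the exact order.
\item If $C$ is bounded below, then $\kappa^*(\alpha,\tau)-1\lesssim(\tau+\sqrt\alpha)^{-1}$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:general}. Under full observation, any fixed positive preview thus gives a bound that is uniform in $\alpha\le1$ and $T$, for every input operator that permits stabilization. Proposition~\ref{prop:string} shows that the order $\alpha^{-1/2}$ at $\tau=0$ cannot be improved in general.

\section{Applications}
We now evaluate the optimum for the three classes of time-dependent problems considered in \cite{PSSS}.

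\subsection{Finite-dimensional control systems}
Let $H$, $U$ and $Y$ be finite-dimensional. The proper rational functions without poles in $\re s\ge0$ form a principal ideal domain. Hence the matrix \eqref{eq:N} has a Smith form \cite{Vid}: $N=P\Sigma Q$, where $P$ and $Q$ are invertible over this ring and $\Sigma$ is diagonal, possibly rectangular.

An \emph{unstable zero} is a zero with $\re z>0$ of a nonzero entry of $\Sigma$. Equivalently, it is a point of the open right half-plane where $\left[\begin{smallmatrix}z-A&-B\\ C&0\end{smallmatrix}\right]$ has less than its generic rank. Its \emph{order} is its largest multiplicity in a nonzero entry of $\Sigma$. If unstable zeros exist, let $\mu$ be their smallest real part, let $k$ be the largest order among those with real part $\mu$, and put
\[
\psi(\tau)=(1+\tau)^{k-1}e^{-\mu\tau}.
\]
If there are none, put $\psi=0$. Zeros on the imaginary axis are allowed in both cases.

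\begin{theorem}\label{thm:ode}
For every stabilizable and detectable finite-dimensional system,
\[
\kappa^*(\alpha,\tau)\asymp1+\frac{\psi(\tau)^2}{\alpha}\qquad\text{uniformly in }0<\alpha\le1\text{ and }\tau\ge0 .
\]
\end{theorem}

The proof is given in Appendix~\ref{app:ode}. Without unstable zeros, the static Riccati feedback has a condition number bounded independently of $T$ and $\alpha\le1$. With an unstable zero, no law with a fixed preview improves on the order $1/\alpha$ on long horizons. In that case, as $\alpha\to0$, the optimum stays bounded precisely when
\[
\tau\ge\frac1{2\mu}\log\frac1\alpha+\frac{k-1}{\mu}\log\log\frac1\alpha-O(1).
\]

\medskip
\textbf{The oscillator.} Consider $\ddot w+\lambda w=u$ with $\lambda\ge0$ and state $x=(w,\dot w)$. Let $\|Cx\|^2=c_0|w|^2+c_1|\dot w|^2$ with $c_0>0$ and $c_1\ge0$. Define $q,d,\vartheta>0$ by
\begin{equation}\label{eq:qd}
q^2+2\lambda q=\frac{c_0}{\alpha},\qquad d^2=2q+\frac{c_1}{\alpha},\qquad \vartheta^2=\frac{q^2}{d^2(\lambda+q)}\le\frac12 .
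\end{equation}
Substitution in \eqref{eq:are} shows that $X=\alpha\left[\begin{smallmatrix}d(\lambda+q)&q\\ q&d\end{smallmatrix}\right]>0$, so the optimal feedback is $-qw-d\dot w$. The matrix $S=\operatorname{diag}(1,-1)$ satisfies $SAS=-A$, $SB=-B$ and $SC^*CS=C^*C$. It follows that $(SXS)^{-1}$ solves the second equation in \eqref{eq:are}, and hence equals $Z$. The eigenvalues of $X$ relative to $SXS$ are $(1\pm\vartheta)/(1\mp\vartheta)$. Therefore
\begin{equation}\label{eq:osc}
\kappa^*(\alpha,0)=\frac{2}{1-\vartheta}.
\end{equation}

For the double integrator with position observation ($\lambda=c_1=0$) this gives $4+2\sqrt2$ for every $\alpha$. Here it matters that \eqref{eq:dom} has been dropped. A static feedback obeying \eqref{eq:dom} leads to $\ddot w=cw+v$ for a constant $c$. This equation is never exponentially stable, and \eqref{eq:old} diverges as $T\to\infty$.

\subsection{Parabolic PDEs}
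For distributed control and observation, a scalar gain of the type used in \cite{PSSS} turns out to be optimal among all laws without preview.

\begin{proposition}\label{prop:heat}
Let $A$ be self-adjoint with largest spectral value $a$, let $B=C=I$, and put $\delta=a+\sqrt{a^2+1/\alpha}$. Then $\kappa^*(\alpha,0)=1+\alpha\delta^2$, and the feedback $u=-\delta x+v$ satisfies $\kappa_T\le1+\alpha\delta^2$ for all $T$.
\end{proposition}

\begin{proof}
The function $h(\lambda)=\lambda+\sqrt{\lambda^2+1/\alpha}$ is positive and increasing, and $h^2-2\lambda h=1/\alpha$. Thus $X=\alpha h(A)$ and $Z=h(A)$, so $r(XZ)=\alpha\delta^2$. The upper bound is the matching argument of \cite{PW,PSW} with a shift. The energy inequality gives $\re\langle u,x\rangle_{L^2(0,T)}\ge-a\|x\|_T^2$. Together with $\delta^2-2a\delta=1/\alpha$ and the Cauchy--Schwarz inequality, this yields
\[
J_T(u)\le\alpha\|u+\delta x\|_T^2\le(1+\alpha\delta^2)J_T(u).\qedhere
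\]
\end{proof}

For the Neumann problem $\dot x=\Delta x-\gamma x+u$ of \cite[Subsection 4.3]{PSSS} we have $a=-\gamma$. The optimum equals $2$ for $\gamma=0$. For every other $\gamma$, stable or not, it tends to $2$ as $\alpha\to0$.

\subsection{Hyperbolic PDEs}
Let $\Omega\subset\R^n$ be a bounded domain. We consider $w_{tt}-\Delta w=u$ with homogeneous Dirichlet conditions. The state $x=(w,w_t)$ lies in $H=H_0^1(\Omega)\times L^2(\Omega)$, equipped with the energy norm, and $U=L^2(\Omega)$. The feedback $u=-w_t$ is stabilizing, so Assumption~\ref{ass} holds.

\begin{proposition}\label{prop:wave}
Let $\alpha>0$.
\begin{enumerate}[label=(\roman*)]
\item For $C=I$ we have $2<\kappa^*(\alpha,0)\le3$. Equality holds if $1/(8\alpha)$ is a Dirichlet eigenvalue.
\item For $Cx=w\in L^2(\Omega)$ we have $\kappa^*(\alpha,0)\le4+2\sqrt2$, and this is the limit as $\alpha\to0$.
\end{enumerate}
\end{proposition}

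\begin{proof}
In the Dirichlet eigenbasis, $E_0$ and $E_\infty$ are sums over independent oscillators. Hence $\kappa^*(\alpha,0)$ is the supremum of \eqref{eq:osc} over the eigenvalues $\lambda$.

(i): Here $c_0=\lambda$ and $c_1=1$. With $\zeta=q/\lambda$, equations \eqref{eq:qd} give $\zeta^2+2\zeta=1/(\alpha\lambda)$ and $d^2=q(4+\zeta)$. Thus $\vartheta^{-2}=5+\zeta+4/\zeta\ge9$, with equality for $\zeta=2$, that is, for $\alpha\lambda=1/8$.

(ii): Here $c_0=1$ and $c_1=0$. So $\vartheta^2=q/(2\lambda+2q)\le1/2$, and $q\to\infty$ as $\alpha\to0$.
\end{proof}

Case (i) is the problem of \cite[Subsection 4.4]{PSSS}, where the feedback $-(w+w_t)$ leads through \eqref{eq:old} to a bound of order $1/\alpha$. The Riccati feedback is $-q(-\Delta)w-d(-\Delta)w_t$, with $q$ and $d$ from \eqref{eq:qd} regarded as functions of $\lambda$. It is nonlocal in space. Our last result shows that uniformity in $\alpha$ can fail when the control is localized.

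\begin{proposition}\label{prop:string}
Let $\Omega=(0,1)$ and $C=I$, and let the control act on $(a,b)$, where $0\le a<b<1$. Then $\kappa^*(\alpha,\tau)\asymp1+(\tau+\sqrt\alpha)^{-1}$, uniformly in $0<\alpha\le1$ and $\tau\ge0$.
\end{proposition}

\begin{proof}
Damping on $(a,b)$ is exponentially stabilizing \cite{CoZ}, so the upper bound is Proposition~\ref{prop:general}(ii). Since $\kappa^*\ge1$, it suffices to prove the lower bound for $\varepsilon=\sqrt\alpha\le\min\{b-a,(1-b)/2\}$.

On the time interval $(0,\varepsilon)$, let $u=1/\varepsilon$ on $(b-\varepsilon,b)$ and $u=0$ elsewhere. Then $\|u\|_\varepsilon=1$. If we continue by zero, the variation-of-constants formula gives $\|x(t)\|^2\le\varepsilon$ for all $t$. Hence $E_\tau(u)\le\varepsilon(2\varepsilon+\tau)$.

Let $\xi$ be the space variable. The function $p=w_t-w_\xi$ solves $p_t+p_\xi=\mathbf 1_{(a,b)}u$. Integration along characteristics gives $p(\varepsilon,\xi)=(b+\varepsilon-\xi)/\varepsilon$ on $(b,b+\varepsilon)$, a profile of squared norm $\varepsilon/3$. For the next $(1-b)/2$ time units it travels inside $(b,1)$, where no continuation of $u$ can alter it. Since $\|x\|^2\ge\frac12\|p\|^2_{L^2(\Omega)}$, we get $E_\infty(u)\ge(1-b)\varepsilon/12$. Therefore $\kappa^*\ge(1-b)/(12(2\varepsilon+\tau))$.
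\end{proof}

\appendix
\section{Supplementary proofs}

\subsection{Proof of Theorem~\ref{thm:ode}}\label{app:ode}
By \eqref{eq:reduce} it suffices to estimate $\kappa_N^*$. Causality gives $\|Fw\|_T\le\|F\|_{H^\infty}\|w\|_T$ for all $F\in H^\infty$. Applying this to $P^{\pm1}$ and $Q^{\pm1}$, we get $J_T^N(v)\asymp J_T^\Sigma(Qv)$, and so $\kappa_N^*\asymp\kappa_\Sigma^*$. The latter is the maximum of the values for the columns of $\Sigma$, and zero columns contribute $1$. After removing invertible factors, it remains to treat a scalar function $N=bg$ with
\[
b(s)=\prod_z\frac{s-z}{s+\bar z},\qquad g(s)=\frac1{(s+1)^{\nu}}\prod_l\Big(\frac{s-i\omega_l}{s+1}\Big)^{\nu_l}.
\]
Here $z$ runs over the unstable zeros of the entry, with multiplicity, the $\omega_l\in\R$ are distinct, $\nu\ge0$ and $\nu_l\ge1$. We denote the input of $N$ by $u$ and put $\varepsilon=\sqrt\alpha$.

\medskip
\emph{Upper bound.} Define
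\[
\phi(s)=\Big(\frac{1+\varepsilon^{1/\nu}s}{s+1}\Big)^{\nu}\prod_l\Big(\frac{s-i\omega_l+\varepsilon^{1/\nu_l}}{s+1}\Big)^{\nu_l},
\]
omitting the first factor if $\nu=0$. Then $\phi^{\pm1}\in H^\infty$. For $\re s\ge0$ and $\eta>0$ we have $|s+\eta|\asymp|s|+\eta$. Hence $|\phi|\asymp|s-i\omega_l|^{\nu_l}+\varepsilon$ in a fixed neighborhood of $i\omega_l$, $|\phi|\asymp|s|^{-\nu}+\varepsilon$ near infinity, and $|\phi|\asymp1$ on the rest of the half-plane. Altogether,
\[
|\phi|\asymp|g|+\varepsilon\qquad\text{on }\re s\ge0 .
\]
Carleson's corona theorem \cite{Car} states that if $f_1,f_2\in H^\infty$ and $0<c\le|f_1|+|f_2|\le c'$, then $L_1f_1+L_2f_2=1$ for some $L_1,L_2\in H^\infty$ whose norms are bounded in terms of $c$ and $c'$. With $f_1=g/\phi$ and $f_2=\varepsilon/\phi$ we obtain $\phi=L_1g+\varepsilon L_2$, with $L_1$ and $L_2$ bounded uniformly in $\varepsilon$.

For $u\in L^2(0,t)$, the function $\phi^{-1}(\mathbf 1_{(0,t)}\phi u)$ is a continuation of $u$. Since $bg/\phi$ and $\varepsilon/\phi$ are uniformly bounded,
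\begin{equation}\label{eq:A1}
E_\infty(u)\lesssim\|\phi u\|_t^2\lesssim\|gu\|_t^2+\alpha\|u\|_t^2 .
\end{equation}
If $b=1$, this gives $\kappa_N^*\lesssim1$.

Otherwise, let $u'$ be any continuation of $u$ to $(0,t+\tau)$. Let $w$ equal $gu'$ on that interval and zero elsewhere, and put $y=bw\in L^2(\R)$. Then $y=Nu'$ on $(0,t+\tau)$, and $\|y\|_{L^2(\R)}=\|w\|_{L^2(\R)}\lesssim\|u'\|_{t+\tau}$. The Fourier multiplier $1/b$ is unitary on $L^2(\R)$. By partial fractions, it is the identity plus convolution with a kernel $\beta$ supported in $(-\infty,0]$, where $|\beta(-\theta)|\lesssim\psi(\theta)$.

In $w=b^{-1}y$ we split $y$ at time $t+\tau$. The early part contributes at most $\|Nu'\|_{t+\tau}$ to $\|w\|_t$. By Young's inequality, the late part contributes at most $\|y\|_{L^2(\R)}\int_\tau^\infty|\beta(-\theta)|\,\mathrm d\theta$. Since $\int_\tau^\infty\psi\lesssim\psi(\tau)$,
\[
\|gu\|_t\lesssim\|Nu'\|_{t+\tau}+\psi(\tau)\|u'\|_{t+\tau}.
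\]
Inserting this in \eqref{eq:A1} and minimizing over $u'$ gives $E_\infty(u)\lesssim(1+\psi(\tau)^2/\alpha)E_\tau(u)$.

\medskip
\emph{Lower bound.} As $\kappa^*\ge1$, we may assume that unstable zeros exist. Choose an entry $N$ with a zero $z$ of real part $\mu$ and multiplicity exactly $k$. We shift time so that the given control ends at $0$. For fixed $\alpha$, the forms $E_\tau$ and $E_\infty$ are bounded and coercive on $L^2(-\infty,0)$. By density, $\kappa_N^*$ is the supremum of their ratio over this whole space.

Let $u(\theta)=p(\theta)e^{z\theta}$ for $\theta<0$, where $p$ is a polynomial of degree less than $k$. Continue $u$ by the same formula. The output is zero, because the response to $\theta^le^{z\theta}$ is $\partial_s^l(N(s)e^{s\theta})|_{s=z}$. Thus
\begin{equation}\label{eq:A2}
E_\tau(u)\le\alpha\int_{-\infty}^\tau|p(\theta)|^2e^{2\mu\theta}\,\mathrm d\theta .
\end{equation}
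Now continue $u$ by an arbitrary $u_+\in L^2(0,\infty)$. The output $y$ is supported in $[0,\infty)$ and has the Laplace transform
\[
\hat y=N\hat u+N\hat u_+,\qquad \hat u(s)=\sum_{l=0}^{k-1}\frac{(-1)^lp^{(l)}(0)}{(z-s)^{l+1}} .
\]
The term $N\hat u_+$ vanishes to order at least $k$ at $z$. Hence $(\hat y(z),\dots,\hat y^{(k-1)}(z))$ is a linear function of $p$ alone. This function is injective: if $N\hat u$ vanishes to order $k$, then $\hat u$ has no pole, and so $p=0$. Each $\hat y^{(l)}(z)$ is a bounded functional of $y\in L^2(0,\infty)$. By equivalence of norms in finite dimensions, $E_\infty(u)\gtrsim|p(0)|^2$.

Take $p(\theta)=(1+\tau-\theta)^{k-1}$. Then $E_\infty(u)\gtrsim(1+\tau)^{2k-2}$, while \eqref{eq:A2} gives $E_\tau(u)\lesssim\alpha e^{2\mu\tau}$. Therefore $\kappa_N^*\gtrsim\psi(\tau)^2/\alpha$. \qed

\subsection{Proof of Proposition~\ref{prop:general}}\label{app:general}
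(i): By \eqref{eq:reduce} we work with $N$, whose impulse response $n$ decays exponentially. Let $u\in L^2(0,t;U)$. Continuation by zero gives $E_\infty(u)\le(1+\|N\|_{H^\infty}^2/\alpha)E_\tau(u)$, which settles the case $\tau\le1$.

For $\tau>1$, let $u'$ be the optimal continuation to $(0,t+\tau)$, extended by zero. Let $\rho$ equal $1$ up to time $t$, equal $0$ after time $t+\tau$, and be affine in between. The commutator $N\rho-\rho N$ has the kernel $n(\theta-\theta')(\rho(\theta')-\rho(\theta))$, so its norm is at most $\tau^{-1}\int_0^\infty\theta\|n(\theta)\|\,\mathrm d\theta$. Since $\rho u'$ is a continuation of $u$,
\[
E_\infty(u)\le J^N_\infty(\rho u')\lesssim\|Nu'\|_{t+\tau}^2+(\alpha+\tau^{-2})\|u'\|_{t+\tau}^2\le\Big(1+\frac1{\alpha\tau^2}\Big)E_\tau(u).
\]

For sharpness, take the direct sum over $\mu\in\{1,\frac12,\frac13,\dots\}$ of the systems
\[
A=\begin{bmatrix}-1&1\\0&-1\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=\begin{bmatrix}-1-\mu&1\end{bmatrix}.
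\]
The sum is exponentially stable and has bounded operators. Its components have the transfer functions $(s-\mu)/(s+1)^2$. Apply the lower bound argument of Appendix~\ref{app:ode} to one component with $p=1$. It gives $E_\tau\le\alpha e^{2\mu\tau}/(2\mu)$ and $|\hat y(\mu)|=(1+\mu)^{-2}$. Since $\|y\|^2\ge2\mu|\hat y(\mu)|^2$, we obtain $\kappa^*\ge\mu^2e^{-2\mu\tau}/(4\alpha)$. The choice $\mu=1/\lceil1+\tau\rceil$ and $\kappa^*\ge1$ complete the proof.

(ii): We return to the original system and use an averaging argument familiar from predictive control \cite{GMTT}. Let $x$ be the state of the optimal continuation of $u\in L^2(0,t;U)$ to $(0,t+\tau)$. Switching to the infinite-horizon optimal control at a time $t'\in[t,t+\tau]$ gives
\[
E_\infty(u)\le E_\tau(u)+\|X\|\,\|x(t')\|^2 .
\]
Here $\|X\|\lesssim1$, because the optimal cost is nondecreasing in $\alpha$. If $\tau>0$, then some $t'$ satisfies $\|x(t')\|^2\lesssim E_\tau(u)/\tau$, since $C$ is bounded below.

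We can also take $t'=t$. Put $\varepsilon=\sqrt\alpha$ and extend $x$ and $u$ by zero to negative times. For $\theta\in(t-\varepsilon,t)$, the variation-of-constants formula gives $\|x(t)\|^2\lesssim\|x(\theta)\|^2+\varepsilon\|u\|_t^2$. Averaging over $\theta$ yields $\|x(t)\|^2\lesssim J_t(u)/\varepsilon\le E_\tau(u)/\varepsilon$. The better of the two choices proves the claim. \qed

\end{document}
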